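\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\CP}{C_{\mathrm P}}
\newcommand{\CE}{C_{\mathrm E}}

\begin{document}

\begin{center}
{\bf\LARGE Posterior Sampling in Matrix Factorization:\\[3pt] A Sharp Width Threshold for Polynomial-Time Mixing}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how wide a Bayesian matrix factorization must be for its posterior to be easy to sample on arbitrary data. For the model $XX^\top$ with $X\in\Rr^{d\times k}$, the threshold is exactly $k=d+1$. From this width on, for every convex loss, the Langevin diffusion has an inverse-polynomial spectral gap, uniformly in the temperature. For $k\ge2d$, our bound is optimal up to a universal constant on every instance. With one column fewer, at $k=d$, the gap can be exponentially small, and sampling is NP-hard. For completing a $p\times q$ matrix as $UV^\top$, the alternating Gibbs sampler mixes in polynomial time from any start when $k>p+q$. It can have superpolynomial relaxation time as soon as $p+q-k\to\infty$, and sampling is NP-hard once $p+q-k\ge(p+q)^{\varepsilon}$. Since the posterior mode is computable at width $\min(p,q)$, sampling needs asymptotically twice the width that optimization does for square matrices.
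\end{abstract}

\section{Introduction}

Bayesian matrix factorization writes an unknown matrix as $UV^\top$ or $XX^\top$, puts Gaussian priors on the factors, and conditions on noisy observations. Since the work of Salakhutdinov and Mnih~\cite{SM}, the usual way to explore the posterior has been to run a Markov chain on the factors. This posterior is not log-concave. It has saddle points and a continuous symmetry, and the pattern of observations is rarely under the analyst's control.

For optimization, there is a classical remedy that needs no assumption on the data, which is to increase the number $k$ of columns of the factors. Once $k$ is large enough that the rank is unconstrained, finding the posterior mode is a convex problem~\cite{SRJ}. We ask the corresponding question for sampling:
\begin{quote}
\emph{At what width do the standard Markov chains mix in polynomial time on all data, and can any algorithm succeed at a smaller width?}
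\end{quote}

Existing guarantees need structured data or a restricted temperature. Moitra and Risteski~\cite{MR} analyze the Langevin diffusion near an orbit of minimizers, for small noise and well-behaved measurement operators. Li and Erdogdu~\cite{LE} treat factorized semidefinite programs at low temperature. Ge et al.~\cite{GLLR} give a sampler at all temperatures for a fully observed rank-one model, and pose arbitrary rank and temperature as an open problem. Gheissari et al.~\cite{GGY} study Langevin mixing in random spiked models. When $k\ge d+1$, the Wishart density is log-concave, so one can abandon the factors and pass $XX^\top$ to a general log-concave sampler~\cite{LV}. This classical fact gives no mixing bound for chains on the factors, and it does not show that such a width is needed.

On the negative side, low-rank completion is hard in the worst case~\cite{Peeters,HMRW}, and hardness of estimation often transfers to posterior sampling~\cite{TD}. Such arguments stop at the width where optimization becomes easy. Sampling can be harder than optimization~\cite{Talwar}, but to our knowledge no hardness result was known for matrix factorization at or above that width.

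\subsection{Contributions}

We answer the question with upper and lower bounds. Throughout, $d$ is the total number of rows of the factors, so that $d=p+q$ for a $p\times q$ product $UV^\top$.
\begin{itemize}
\item For $k\ge d+1$, every density proportional to $e^{-\Phi(XX^\top)}$ with $\Phi$ convex satisfies a Poincar\'e inequality. The constant is within a factor $O((k/(k-d))^3)$ of the largest variance of a unit linear function (Theorem~\ref{thm:poincare}). For posteriors, the resulting bound does not depend on the temperature, the number of observations, or the smoothness of the loss.
\item For $k\ge p+q+1$, the alternating Gibbs sampler mixes in polynomial time, for every set of linear observations and from every starting point of polynomial norm (Theorem~\ref{thm:gibbs}).
\item For $XX^\top$, sampling is NP-hard whenever $d^\varepsilon\le k\le d$. For matrix completion with $UV^\top$, it is NP-hard up to $k=d-d^\varepsilon$ (Theorem~\ref{thm:hard}). All numbers in the hard instances are polynomially bounded. The same construction gives unconditional bottlenecks (Theorem~\ref{thm:slow}).
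\end{itemize}
The hard instances use the prior to favor low rank even when full rank is allowed. The closest precedent that we know is due to Sontag and Roy~\cite{SR}, who use a Dirichlet prior with an exponentially small parameter to favor sparse topic mixtures. Here the prior is the standard Gaussian.

\subsection{Organization and notation}

Section~\ref{sec:setup} defines the models, and Section~\ref{sec:main} states the theorems. Sections~\ref{sec:geometry} and~\ref{sec:hard} develop the ingredients of the upper and lower bounds. Section~\ref{sec:proofs} contains the main proofs, Section~\ref{sec:discussion} lists what remains open, and the appendix proves the lemmas.

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\op}$ for the operator norm, and $\|\cdot\|_*$ for the nuclear norm. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. The letters $C,c$ denote positive universal constants that may change from line to line.

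\section{Problem set-up}\label{sec:setup}

Let $X\in\Rr^{d\times k}$ have independent standard Gaussian entries a priori. In the \emph{symmetric model}, the unknown matrix is $W=XX^\top$. In the \emph{rectangular model}, $X$ stacks $U\in\Rr^{p\times k}$ on top of $V\in\Rr^{q\times k}$, and $W=UV^\top$. We observe $y_i=\langle A_i,W\rangle+\sigma\xi_i$, with independent standard Gaussian noise $\xi_i$. The posterior is
\begin{equation}\label{eq:posterior}
\pi(X)\propto\exp\Big(-\frac12\|X\|^2-\frac1{2\sigma^2}\sum_i\big(y_i-\langle A_i,W\rangle\big)^2\Big).
\end{equation}
The data $y$ are arbitrary. In \emph{matrix completion}, each $A_i$ reads a different entry of $W$.

In both models, $W$ is a block of the Gram matrix $G=XX^\top$. Hence \eqref{eq:posterior} belongs to the class of probability densities
\begin{equation}\label{eq:class}
\pi(X)\propto e^{-\Phi(XX^\top)},\qquad \Phi\text{ finite and convex on }\{G\succeq0\}.
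\end{equation}
This class also contains logistic likelihoods, and two-layer networks with quadratic activation and fixed positive output weights under any convex loss. For $k\ge d$, the Wishart change of variables~\cite{Muirhead} gives $X=G^{1/2}Q$. Here $Q$ is uniform on $\{QQ^\top=I_d\}$ and independent of $G$, and $G$ has density
\begin{equation}\label{eq:nu}
\nu(G)\propto(\det G)^{m/2}e^{-\Phi(G)},\qquad m:=k-d-1,
\end{equation}
on the positive definite cone.

The \emph{Poincar\'e constant} $\CP(\pi)$ is the least number such that $\Var_\pi f\le\CP\,\E_\pi\|\nabla f\|^2$ for all locally Lipschitz $f$. By rotation invariance, the covariance of $X$, viewed as a vector, has largest eigenvalue
\[
s^2:=\|\E G\|_{\op}/k .
\]
Testing with linear functions gives $\CP\ge s^2$. The \emph{maximal correlation} $\rho(Z,Y)$ is the supremum of the correlation between a function of $Z$ and a function of $Y$.

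\section{A width threshold for sampling}\label{sec:main}

\subsection{Bounds on mixing time}

When $\Phi$ is smooth, the Langevin diffusion $dX_t=\nabla\log\pi(X_t)\,dt+\sqrt2\,dB_t$ contracts the $\chi^2$-divergence from $\pi$ by a factor $e^{-2t/\CP}$. Our first result bounds $\CP$.

\begin{theorem}[Poincar\'e inequality]\label{thm:poincare}
Let $\pi$ have the form~\eqref{eq:class} with $k\ge d+1$, and put $\kappa=k/(k-d)$. Then
\[
s^2\le\CP(\pi)\le C\kappa^3s^2,
\]
and $\kappa^3$ can be replaced by $\kappa^2$ when $k\ge d+2$. If $\Phi(G)=\frac12\tr G+L(G)$ with $L\ge0$ convex, then also
\begin{equation}\label{eq:s}
s^2\le d+\frac2k\inf\Phi .
\end{equation}
\end{theorem}

See Section~\ref{pf:poincare} for the proof. For $k\ge2d$, the theorem says that linear functions determine the spectral gap up to a constant. Kannan, Lov\'asz and Simonovits~\cite{KLS} formulated this property for log-concave measures, and here it holds for a class that is not log-concave.

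To see the effect of temperature, let $\Phi=\frac12\tr G+\beta L$, where $L$ is convex and is minimized over the cone at $G_{\min}$. Normalizing so that $L(G_{\min})=0$, we obtain
\[
\CP(\pi)\le C\kappa^3\big(d+\tr G_{\min}/k\big)\qquad\text{for every }\beta>0.
\]

In the rectangular model, the \emph{Gibbs sampler} draws $V_t\sim\pi(\cdot\mid U_{t-1})$ and then $U_t\sim\pi(\cdot\mid V_t)$. Both draws are Gaussian. This is the sampler of~\cite{SM} with fixed hyperparameters. The chain $(V_t)$ is reversible and positive semidefinite, with norm $\rho(U,V)^2$ on centered functions~\cite{LWK}. Its relaxation time is therefore $\tau=1/(1-\rho(U,V)^2)$.

\begin{theorem}[Mixing time of the Gibbs sampler]\label{thm:gibbs}
Consider the rectangular model with $k\ge p+q+1$. Put $\alpha^2=\sum_i\|A_i\|^2/\sigma^2$ and $\eta=\|y\|/\sigma$. Then
\[
\tau\le1+C\kappa^3\,(d+\eta^2/k)\,\alpha^2(1+\eta^2).
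\]
From any $U_0$, the law of $(U_t,V_t)$ is within total variation distance $\delta\in(0,1)$ of $\pi$ once
\[
t\ge1+\tau\big((1+\alpha^2)dk+\eta^2+\|U_0\|^2+\log(1/\delta)\big).
\]
\end{theorem}

See Section~\ref{pf:gibbs} for the proof.

\subsection{Lower bounds}

Call an instance of~\eqref{eq:posterior} \emph{tame} if it has at most $d^2$ observations, $\|A_i\|\le1$, $\sigma=d^{10}$ and $|y_i|\le7d^{60}$, and all its numbers are rationals with $O(\log d)$ bits. On tame instances, the bounds above are polynomial in $d$ and $k$. We have not tried to reduce the exponents.

An \emph{efficient sampler} is a randomized polynomial-time algorithm whose output is within total variation distance $1/2$ of the posterior law of $W$, with the entries of $W$ rounded to integers. In the next statement, $k,p,q$ are any given polynomial-time computable functions of $d$.

\begin{theorem}[Hardness]\label{thm:hard}
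Fix $\varepsilon>0$. Unless $\mathrm{NP}=\mathrm{RP}$, there is no efficient sampler for
\begin{enumerate}
\item[(a)] tame instances of the symmetric model, if $d^\varepsilon\le k\le d$;
\item[(b)] tame instances of rectangular matrix completion, if $\min(p,q,k)\ge d^\varepsilon$ and $k\le d-d^\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Unconditional bottlenecks]\label{thm:slow}
There are universal constants $C,c>0$ with the following properties.
\begin{enumerate}
\item[(a)] If $C\le k\le d$, some tame symmetric instance has $\CP\ge d^{\,ck(d-k+1)}$.
\item[(b)] If $\min(p,q,k)\ge C$ and $k\le d-C$, some tame rectangular completion instance has $\min(\CP,\tau)\ge d^{\,c(d-k)}$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Section~\ref{pf:lower}. In the symmetric model, the transition occurs between $k=d$ and $k=d+1$. In the rectangular model, the threshold for polynomial relaxation time is $k=p+q-O(1)$. For completing a $p\times p$ matrix at any width $p\le k\le2p-(2p)^\varepsilon$, the posterior mode is found by a convex program, and yet sampling is NP-hard.

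\subsection{Geometric intuition}

The factor $(\det G)^{m/2}$ in~\eqref{eq:nu} measures the volume of factorizations of $G$. For $m\ge0$, it preserves log-concavity. For $m=-1$, it attracts each eigenvalue weakly to zero. If the observations force many eigenvalues to vanish together, these weak attractions add up. The posterior then concentrates on the lowest-rank matrices that fit the data, although the loss has no preference for them.

\subsection{Proof sketch}

\paragraph{Step 1:} We reduce the Poincar\'e inequality for $X$ to one for functions of $G$, using the spectral gap of the rotation group.

\paragraph{Step 2:} For a function $F(G)$, the Dirichlet form is $4\,\E\tr(\nabla F\,G\,\nabla F)$, which degenerates at the boundary of the cone. This form dominates the geometric mean of the Euclidean form and the form of the log-determinant barrier. We give $\nu$ curvature of both kinds by conditioning on auxiliary Gaussian observations, and we bound the variance lost by conditioning.

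\paragraph{Step 3:} The same bound on lost variance applies to the Gibbs sampler, because the Fisher information that $V$ carries about $U$ is bounded uniformly in $U$.

\paragraph{Step 4:} For the lower bounds, we encode a formula as a rank-three completion problem, and show that the posterior concentrates near its solutions.

\section{Geometric results and Poincar\'e inequalities}\label{sec:geometry}

\subsection{General structural results}

The first lemma limits how much variance a noisy observation can remove.

\begin{lemma}\label{lem:channel}
Let $Z$ take values in an open subset of a Euclidean space, and let $H(z)$ be positive definite. Suppose that $\Var g(Z)\le C_0\,\E\langle\nabla g,H^{-1}\nabla g\rangle$ for all bounded $C^1$ functions $g$. Given $Z=z$, let $Y$ be a nondegenerate Gaussian vector whose parameters are smooth in $z$ and whose Fisher information matrix is at most $J\,H(z)$. Then $\rho(Z,Y)^2\le C_0J/(1+C_0J)$. Equivalently,
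\[
\Var f(Z)\le(1+C_0J)\,\E\Var(f(Z)\mid Y)\qquad\text{for all }f\in L^2.
\]
\end{lemma}

For additive Gaussian noise, this bound is known~\cite{KP,CCSW}. The proof differentiates a conditional mean and bounds the score term by a conditional variance, as in the marginal--conditional Poincar\'e lemma of Mou et al.~\cite{Mou}.

The second lemma handles motion along the orbits of the rotation group. Moitra and Risteski~\cite{MR} also split the variance along and across orbits, in a neighborhood of the minimizers. The version below is global.

\begin{lemma}\label{lem:orbit}
Let $\pi$ have the form~\eqref{eq:class} with $k\ge d+1$, and put $M_2=(\E\|G\|_{\op}^2)^{1/2}$. Suppose that $\Var f\le C_0\,\E\|\nabla f\|^2$ whenever $f(X)=F(XX^\top)$, with $F$ bounded and $C^1$ on the positive definite cone. Then $\CP(\pi)\le17C_0+96M_2/k$.
\end{lemma}

\subsection{Inequalities for the Gram matrix}

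In this subsection, $k\ge d+1$, so that $\nu$ is log-concave.

\begin{lemma}\label{lem:moments}
We have $M_2\le24\kappa ks^2$, $\ \E(\tr G)^2\le2(dks^2)^2$, and $\ \E\Phi(G)\le\inf\Phi+dk/2$.
\end{lemma}

\begin{lemma}\label{lem:barrier}
Every log-concave probability density on the $d\times d$ positive definite cone satisfies $\Var F\le16d\;\E\tr(G\,\nabla F\,G\,\nabla F)$ for bounded $C^1$ functions $F$.
\end{lemma}

Lemmas~\ref{lem:channel}--\ref{lem:barrier} are proved in the appendix. They lead to the main estimate, which is proved in Section~\ref{pf:gram}.

\begin{proposition}\label{prop:gram}
For bounded $C^1$ functions $F$, we have $\Var_\nu F\le C\kappa^3s^2\,\E_\nu\tr(\nabla F\,G\,\nabla F)$. If $k\ge d+2$, then $\kappa^3$ can be replaced by $\kappa^2$.
\end{proposition}

\section{Hard instances below the threshold}\label{sec:hard}

\subsection{A rank-three completion problem}

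An instance of monotone one-in-three satisfiability is a list of clauses $(i,j,l)$, each with three distinct indices. An assignment of signs $z_j\in\{\pm1\}$ is satisfying if $z_i+z_j+z_l=-1$ for every clause. Deciding whether one exists is NP-complete~\cite{Schaefer}.

We build a partial symmetric matrix $H_0$, with a symmetric set $\Omega$ of specified positions. It is convenient to name the indices by vectors and to write the entries as inner products.
\begin{itemize}
\item There are five \emph{anchors} $e_1,e_2,e_3,u,v$. All their inner products, including the squared norms, are specified to be those of the standard basis of $\Rr^3$, $u=(1,1,1)$ and $v=(1,1,-2)$.
\item Variable $j$ has indices $x_j^1,x_j^2,x_j^3,w_j$. For $a\ne b$ in $\{1,2,3\}$, we specify
\[
\|x_j^a\|^2=1,\quad\langle x_j^a,e_b\rangle=0,\quad\|w_j\|^2=3,\quad\langle w_j,x_j^a\rangle=1,\quad\langle w_j,v\rangle=0 .
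\]
\item Clause $(i,j,l)$ has one index $h$, with $\|h\|^2=3$, $\langle h,u\rangle=-1$ and $\langle h,x_i^1\rangle=\langle h,x_j^2\rangle=\langle h,x_l^3\rangle=1$.
\end{itemize}
Let $n$ be the number of indices, and set $H_0=0$ outside $\Omega$. The whole diagonal is specified, and all entries are at most $6$ in absolute value. For a matrix $H$ whose leading $n\times n$ block carries these indices, define
\[
\zeta(H)=(H_{e_1,x_j^1})_j .
\]

\begin{lemma}\label{lem:gadget}
If the formula is satisfiable, then $H_0$ has a positive semidefinite completion of rank three. Conversely, there is a universal $\gamma>0$ with the following property. If $H\succeq0$, $\lambda_4(H)\le\gamma$, and $H$ is within $\gamma$ of $H_0$ at each position of $\Omega$, then $\|\zeta(H)-z\|_\infty\le1/4$ for some satisfying assignment $z$.
\end{lemma}

The proof is in the appendix.

\subsection{From the completion problem to a posterior}

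We use $\ell$ copies of the completion problem, occupying $r=\ell n\le k-2$ rows. In the rectangular model, we always take $\ell=1$ and require $n\le\min(p,q)$. Among symmetric $r\times r$ matrices, consider the subspace
\[
T=\{I_\ell\otimes Z:\ Z=Z^\top,\ Z\text{ vanishes on }\Omega\},
\]
and let $P$ be the orthogonal projection onto $T^\perp$. Then $\dim T<n^2$ and $PI=I$. Put
\[
a=k-r-1,\qquad
N=\begin{cases}d-r&\text{(symmetric)},\\ d-2r&\text{(rectangular)},\end{cases}
\qquad\Delta=N-a,\qquad K=\ell\Delta .
\]
Thus $\Delta=d-k+1$ in the symmetric model, and $\Delta=d-k-n+1$ in the rectangular model. We assume that $\Delta\ge1$, and we set
\[
\sigma=d^{10},\qquad R=d^{60},\qquad\lambda_*=\sigma^2a/\Delta,\qquad Y_0=\lambda_*I+R\,I_\ell\otimes H_0 .
\]
Write $X_1,U_1,V_1$ for the first $r$ rows of each factor, and $X_2,U_2,V_2$ for the remaining rows.

\paragraph{Symmetric instance.} Observe all entries of $P(X_1X_1^\top)$, with values $Y_0+\frac12\sigma^2I$. Also observe all entries of $X_2X_1^\top$, with values zero.

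\paragraph{Rectangular instance.} Observe the entries of $U_1V_1^\top$ in $\Omega$, with values $Y_0+\sigma^2I$. Also observe all entries of $U_1V_2^\top$ and $U_2V_1^\top$, with values zero.

\medskip
Both instances are tame and computable in polynomial time, and the second is a matrix completion instance.

\begin{proposition}\label{prop:concentrate}
Suppose that the formula is satisfiable, that $K\ge32n^2$, and that $d$ exceeds a universal constant. With posterior probability at least $1-R^{-K/8}$, there is a satisfying assignment $z$ with
\[
\|\zeta(W/R)-z\|_\infty\le1/3 .
\]
In the rectangular instance, on the same event and with the same $z$, this bound also holds with $UU^\top$ or $VV^\top$ in place of $W$.
\end{proposition}

See Section~\ref{pf:concentrate} for the proof.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of the upper bounds}

We use two published facts. The Brascamp--Lieb inequality~\cite{BL} concerns a density proportional to $e^{-\Psi_1-\Psi_2}$ on an open convex set, where $\Psi_1$ is $C^2$ with positive definite Hessian and $\Psi_2$ is convex. It states that $\Var F\le\E\langle\nabla F,(\nabla^2\Psi_1)^{-1}\nabla F\rangle$. Milman's theorem~\cite{Milman} states that the Poincar\'e constant of a log-concave measure is at most $C$ times the supremum of $\Var F$ over $1$-Lipschitz functions $F$.

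\subsubsection{Proof of Proposition~\ref{prop:gram}}\label{pf:gram}

We add a Gaussian factor by conditioning, as in stochastic localization~\cite{Eldan} and Klartag's improved Lichnerowicz inequality~\cite{Klartag}.

\paragraph{Two kinds of curvature.} Let $t,b>0$. Consider a density on the cone that is proportional to $(\det G)^{b/2}e^{-t\|G\|^2/2}$ times a log-concave function. Work in an eigenbasis of $G$, with eigenvalues $g_i$. The Hessian of $\frac t2\|G\|^2-\frac b2\log\det G$ multiplies entry $(i,j)$ by
\[
t+\frac b{2g_ig_j}\ \ge\ \frac{\sqrt{2tb}}{\sqrt{g_ig_j}}\ \ge\ \sqrt{2tb}\,\frac2{g_i+g_j}.
\]
Since $\sum_{i,j}\frac{g_i+g_j}2(\nabla F)_{ij}^2=\tr(\nabla F\,G\,\nabla F)$, the Brascamp--Lieb inequality gives
\begin{equation}\label{eq:mean}
\Var F\le(2tb)^{-1/2}\,\E\tr(\nabla F\,G\,\nabla F).
\end{equation}

Let $\CE$ be the Euclidean Poincar\'e constant of $\nu$, and put $t=1/\CE$. Let $Y=G+t^{-1/2}\xi$, where $\xi$ is an independent standard Gaussian in the space of symmetric matrices. The Fisher information of this observation is $t$ times the identity. By Lemma~\ref{lem:channel},
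\begin{equation}\label{eq:half}
\Var_\nu F\le2\,\E\Var(F\mid Y).
\end{equation}
Given $Y$, the density of $G$ is proportional to $\nu(G)e^{-t\|G-Y\|^2/2}$.

\paragraph{Case 1: $m\ge1$.} Apply~\eqref{eq:mean} with $b=m$ to the conditional law, and use~\eqref{eq:half}. This gives
\[
\Var_\nu F\le\sqrt{2\CE/m}\;\E\tr(\nabla F\,G\,\nabla F).
\]
To bound $\CE$, let $F_0$ be $1$-Lipschitz. The Brascamp--Lieb inequality for $\nu$, with $\Psi_1=-\frac m2\log\det G$, gives
\[
\Var_\nu F_0\le\frac2m\,\E\tr(G\,\nabla F_0\,G\,\nabla F_0)\le\frac{2M_2^2}m .
\]
So $\CE\le CM_2^2/m$ by Milman's theorem. Lemma~\ref{lem:moments} and $m\ge(k-d)/2$ now give $\sqrt{2\CE/m}\le CM_2/m\le C\kappa^2s^2$.

\paragraph{Case 2: $m=0$.} The determinant factor is now absent, so we create it with a second observation. Given $(G,Y)$, draw $Y'\sim\mathcal N(0,G^{-1})$ in $\Rr^d$. Its Fisher information in a direction $D$ is $\frac12\tr(G^{-1}DG^{-1}D)$. The law of $G$ given $Y$ is log-concave, so Lemmas~\ref{lem:barrier} and~\ref{lem:channel} yield
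\[
\Var(F\mid Y)\le(1+8d)\,\E\big[\Var(F\mid Y,Y')\mid Y\big].
\]
Conditioning on $Y'$ multiplies the density by $(\det G)^{1/2}e^{-Y'^\top GY'/2}$. Hence \eqref{eq:mean} applies with $b=1$, and
\[
\Var_\nu F\le(1+8d)\sqrt{2\CE}\;\E\tr(\nabla F\,G\,\nabla F).
\]
A $1$-Lipschitz function has variance at most $\E\|G\|^2\le\E(\tr G)^2$. By Milman's theorem and Lemma~\ref{lem:moments}, $\sqrt{\CE}\le Cdks^2$. Since $\kappa=k=d+1$, the constant is at most $C\kappa^3s^2$. \qed

\subsubsection{Proof of Theorem~\ref{thm:poincare}}\label{pf:poincare}

For $f(X)=F(XX^\top)$, we have $\nabla f=2(\nabla F)X$, and so $\|\nabla f\|^2=4\tr(\nabla F\,G\,\nabla F)$. Proposition~\ref{prop:gram} therefore supplies the hypothesis of Lemma~\ref{lem:orbit}. The remaining term of that lemma satisfies $M_2/k\le24\kappa s^2$. This proves the bounds on $\CP$. If $L\ge0$, then Lemma~\ref{lem:moments} gives
\[
ks^2\le\E\tr G\le2\,\E\Phi\le2\inf\Phi+dk,
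\]
which is~\eqref{eq:s}. \qed

\subsubsection{Proof of Theorem~\ref{thm:gibbs}}\label{pf:gibbs}

Divide $A_i$ and $y$ by $\sigma$, so that $\sigma=1$ and $\|y\|=\eta$. View $V$ as a vector, and write $(\langle A_i,UV^\top\rangle)_i=MV$. The matrix $M=M(U)$ is linear in $U$, and $\|M(U)\|\le\alpha\|U\|$. Given $U$, the vector $V$ is Gaussian with precision $S=I+M^\top M$ and mean $\mu=S^{-1}M^\top y$.

\paragraph{Relaxation time.} Let dots denote derivatives in a unit direction of $U$, so that $\|\dot M\|\le\alpha$. The Fisher information in this direction is
\[
\|S^{1/2}\dot\mu\|^2+\tfrac12\|S^{-1/2}\dot SS^{-1/2}\|^2 .
\]
Both $S^{-1/2}$ and $MS^{-1/2}$ have operator norm at most one. Since $\dot S=\dot M^\top M+M^\top\dot M$, the second term is at most $2\alpha^2$. For the first term, differentiating $S\mu=M^\top y$ gives
\[
S\dot\mu=\dot M^\top(y-M\mu)-M^\top\dot M\mu,
\qquad\text{so}\qquad
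\|S^{1/2}\dot\mu\|\le\alpha\big(\|y-M\mu\|+\|\mu\|\big).
\]
The mean $\mu$ minimizes $\|y-M\mu\|^2+\|\mu\|^2$, so this sum is at most $\eta^2$. The Fisher information is thus at most $J=2\alpha^2(1+\eta^2)$, for every $U$.

The marginal of $U$ has Poincar\'e constant at most $\CP(\pi)$. Lemma~\ref{lem:channel} gives $\tau\le1+\CP J$. We conclude with Theorem~\ref{thm:poincare} and $\inf\Phi\le\Phi(0)=\eta^2/2$.

\paragraph{Initialization.} Let $\varphi$ be the standard Gaussian density, and put $Z(M)=\E_\varphi e^{-\|y-MV\|^2/2}$. Since $\frac12\log(1+x^2)\le x$ for $x\ge0$,
\[
Z(M)=\det(I+M^\top M)^{-1/2}e^{-y^\top(I+MM^\top)^{-1}y/2}\ge e^{-\|M\|_*-\eta^2/2}.
\]
With $b=\alpha\sqrt{dk}$, we have $\|M(U)\|_*\le b\|U\|$. So the density $q_1$ of $V_1$ satisfies $q_1/\varphi\le e^{b\|U_0\|+\eta^2/2}$. Exchanging the roles of the factors, and using that the likelihood is at most one, we see that the posterior marginal satisfies $\pi_V/\varphi\ge e^{-b\|V\|-\eta^2/2}$. Since $b\|V\|\le b^2+\|V\|^2/4$,
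\[
\chi^2(q_1\|\pi_V)\le e^{2b\|U_0\|+3\eta^2/2}\,\E_\varphi e^{b\|V\|}\le2^{dk/2}e^{2b^2+\|U_0\|^2+3\eta^2/2}.
\]
The total variation distance of $(U_t,V_t)$ from $\pi$ equals that of $V_t$ from $\pi_V$. The latter is at most $e^{-(t-1)/\tau}\chi^2(q_1\|\pi_V)^{1/2}$, which gives the claim. \qed

\subsection{Proofs of the lower bounds}

\subsubsection{Proof of Proposition~\ref{prop:concentrate}}\label{pf:concentrate}

All estimates below are for $d$ larger than a universal constant. Note that $K\le d^2$. Fix a rank-three completion $H_*\succeq0$ of $H_0$, and put $G_*=\lambda_*I+R\,I_\ell\otimes H_*$. Then $PG_*=Y_0$ and $\tr G_*\le7dR$.

\paragraph{A common form for the two posteriors.} In the symmetric instance, put $A=X_1$ and $B=0$. In the rectangular instance, write $U_1=A+B$ and $V_1=A-B$. In this proof, $G$ denotes the $r\times r$ matrix $AA^\top$. Define
\[
E=P(G-BB^\top-G_*),\qquad\phi(\lambda)=\lambda^{a/2}(\sigma^2+\lambda)^{-N/2},\qquad\psi(G)=\prod_{i=1}^r\frac{\phi(\lambda_i(G))}{\phi(\lambda_*)} .
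\]
Let $g$ be the density of $\mathcal N(0,\sigma^2I)$ on $T^\perp$. Write $A=G^{1/2}Q$, and let $dQ$ be the uniform probability measure. We claim that the posterior of $(A,B)$ is proportional to
\begin{equation}\label{eq:common}
\Theta(A,B)\,\psi(G)\,g(E)\;dG\,dQ\,\omega(dB).
\end{equation}
In the symmetric instance, $\Theta=1$ and $\omega$ is the point mass at zero. In the rectangular instance, $\omega$ has independent $\mathcal N(0,1/4)$ entries, and
\[
\Theta=\frac{\det(\sigma^2I+G)^{N/2}}{\det(\sigma^2I+U_1U_1^\top)^{(q-r)/2}\det(\sigma^2I+V_1V_1^\top)^{(p-r)/2}}\;
\exp\Big(-\frac{\|(BA^\top-AB^\top)_\Omega\|^2}{2\sigma^2}\Big),
\]
where the subscript $\Omega$ keeps only the entries in $\Omega$.

To verify the claim, first integrate out the remaining rows. Each row of $X_2$ contributes $\det(I+G/\sigma^2)^{-1/2}$. Each row of $V_2$ or $U_2$ contributes the same expression with $U_1U_1^\top$ or $V_1V_1^\top$, respectively, in place of $G$.

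Next, the multiple of $\sigma^2I$ added to $Y_0$ multiplies the likelihood by a constant times $e^{\tr G/2}$ in the symmetric instance, which cancels the prior. In the rectangular instance, the factor is $e^{\tr U_1V_1^\top}=e^{\|A\|^2-\|B\|^2}$. This turns the prior $e^{-\|A\|^2-\|B\|^2}$ into $e^{-2\|B\|^2}$.

Finally, $U_1V_1^\top$ has symmetric part $G-BB^\top$ and antisymmetric part $BA^\top-AB^\top$. The change of variables from $A$ to $(G,Q)$ contributes $(\det G)^{a/2}$. This proves~\eqref{eq:common}.

The function $x\mapsto\log(\sigma^2+x^2)$ is $1/\sigma$-Lipschitz. The singular values of $A\pm B$ are within $\|B\|$ of those of $A$. Hence
\begin{equation}\label{eq:ratio}
\text{the ratio of determinants in $\Theta$ lies between $e^{-d^2\|B\|/\sigma}$ and $e^{d^2\|B\|/\sigma}$.}
\end{equation}

\paragraph{The cost of a large eigenvalue.} The function $\phi$ is maximized at $\lambda_*$, so $\psi\le1$. Put $\Lambda=\sigma^2+\lambda_*=\sigma^2N/\Delta$, and note that $\sigma^2/d\le\lambda_*\le\Lambda\le d^{21}$. Write
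\[
\phi(\lambda)=\Big(\frac\lambda{\sigma^2+\lambda}\Big)^{a/2}(\sigma^2+\lambda)^{-\Delta/2}.
\]
The first factor is increasing and at most one. At $\lambda_*$, it equals $(1+\Delta/a)^{-a/2}\ge e^{-\Delta/2}$. Therefore
\begin{equation}\label{eq:phi}
\Big(\frac\Lambda{\sigma^2+\lambda}\Big)^{\Delta/2}\le\frac{\phi(\lambda)}{\phi(\lambda_*)}\le\Big(\frac{e\Lambda}\lambda\Big)^{\Delta/2}\qquad\text{for }\lambda\ge\lambda_* .
\end{equation}

\paragraph{A lower bound on the total mass.} All but $3\ell$ eigenvalues of $G_*$ equal $\lambda_*$, and the others are at most $\lambda_*+6dR$. So $\psi(G_*)\ge(\Lambda/(7dR))^{3K/2}$.

Consider the matrices $G=G_*+E_0+Z$, where $E_0\in T^\perp$ has norm at most $2d\sigma$, and $Z$ lies in a centered cube of side one in $T$. They satisfy $\|G-G_*\|\le3d\sigma\le\lambda_*/2$. On $[\lambda_*/2,\infty)$, we have $|(\log\phi)'|\le d^2/\sigma^2$. Hence $|\log\psi(G)-\log\psi(G_*)|\le3d^4/\sigma\le1$. By Markov's inequality, $g$ gives mass at least $3/4$ to $\{\|E_0\|\le2d\sigma\}$. The integral of $\psi(G)g(E_0)$ over these matrices is thus at least $\psi(G_*)/4$.

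In the rectangular instance, we must also integrate over $B$. Fix $A$ with $G$ as above, so that $\|A\|^2\le8dR$. Split the rows of $B$ into their components along and orthogonal to the row space of $A$. Require the $n^2$ coordinates of the first component to be at most $R^{-1/2}$ in absolute value, and the second component to have norm at most $d$. This event has $\omega$-probability at least $\frac34R^{-n^2/2}$.

On this event, $\|B\|\le2d$ and $\|BA^\top\|\le n\sqrt{8d}\le\sigma/2$. So $\Theta\ge e^{-2}$ by~\eqref{eq:ratio}. Also $\|E-E_0\|\le4d^2$, so $g(E)\ge g(E_0)/e$. In both instances, the total mass of~\eqref{eq:common} is therefore at least
\begin{equation}\label{eq:total}
\mathcal Z_0:=\tfrac14R^{-n^2}\Big(\frac\Lambda{7dR}\Big)^{3K/2}\ \ge\ e^{-d^3}.
\end{equation}

\paragraph{Large noise has negligible mass.} Put $x=\|E\|/\sigma$ and $b=\|B\|$. For fixed $(B,E)$, the matrix $G$ ranges over a subset of a translate of $T$. On this subset, $\tr G=\tr G_*+b^2+\tr E$ is constant, and $\|G\|\le\tr G$. Also $2\tr G\le R^2e^{2b+x}$. So the volume of the subset is at most $(R^2e^{2b+x})^{n^2-1}$.

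We have $\psi\le1$, and $\Theta\le e^b$ by~\eqref{eq:ratio}. Hence the region $\max(x,b)>d^8$ has mass at most
\[
R^{2d^2}e^{-d^8}\,\E e^{2d^2(x+b)}\ \le\ R^{2d^2}\,2^{d^2}\,e^{8d^4-d^8}\ \le\ e^{-d^7}.
\]
Here the expectation is over independent $E\sim g$ and $B\sim\omega$. We used $2d^2x\le4d^4+x^2/4$, and the same bound for $b$.

\paragraph{High rank has small mass.} Now suppose that $\max(x,b)\le d^8$. Then $\Theta\le e$ and $\tr G\le8dR$, so the volume above is at most $R^{2n^2}$. Moreover, $\|BB^\top+E\|\le2\sigma^2$, and
\[
G=I_\ell\otimes(\lambda_*I+RH_*+Z)+BB^\top+E
\]
for some $Z$ that vanishes on $\Omega$. Let $H$ be the leading $n\times n$ block of $G/R$. Then $H\succeq0$, and on $\Omega$ it is within $(\lambda_*+2\sigma^2)/R\le\gamma$ of $H_0$. Also $\|G-R\,I_\ell\otimes H\|_{\op}\le4\sigma^2$.

If $\lambda_4(H)>\gamma$, then $G$ has $4\ell$ eigenvalues that are at least $\gamma R-4\sigma^2\ge eR/d$. By~\eqref{eq:phi}, $\psi(G)\le(d\Lambda/R)^{2K}$. The mass of this region, divided by $\mathcal Z_0$, is at most
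\[
4eR^{3n^2}\Big(\frac{343\,d^7\Lambda}R\Big)^{K/2}\le4eR^{3n^2-K/4}\le4eR^{-5K/32}.
\]
We used $343\,d^7\Lambda\le d^{30}=\sqrt R$ and $K\ge32n^2$.

\paragraph{Conclusion.} The two excluded regions have posterior probability at most $e^{d^3-d^7}+4eR^{-5K/32}\le R^{-K/8}$. Outside them, Lemma~\ref{lem:gadget} gives a satisfying $z$ with $\|\zeta(H)-z\|_\infty\le1/4$. The leading blocks of $W$, $UU^\top$ and $VV^\top$ differ from $G$ by at most $2\|A\|\|B\|+\|B\|^2\le R/12$. This completes the proof. \qed

\subsubsection{Proofs of Theorems~\ref{thm:hard} and~\ref{thm:slow}}\label{pf:lower}

\paragraph{Theorem~\ref{thm:hard}.} Given a formula, choose $d$ polynomial in $n$, above the universal constant of Proposition~\ref{prop:concentrate}, and with $d^\varepsilon\ge64n^3$. In case (a), take $\ell=32n^2$. Then $r\le k-2$ and $K\ge32n^2$. In case (b), we have $n\le\min(p,q,k-2)$ and $K\ge d^\varepsilon-n\ge32n^2$.

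Run the sampler, and read off the signs of $\zeta$ applied to its output. If the formula is satisfiable, these signs form a satisfying assignment with probability at least $1/2-R^{-K/8}\ge1/3$. Rounding does not affect this, since the relevant entries have size at least $2R/3$. An assignment can be checked in polynomial time, so $\mathrm{NP}=\mathrm{RP}$. \qed

\paragraph{Theorem~\ref{thm:slow}.} Take the formula with one variable and no clauses, so that $n=9$. In case (a), take $\ell=\lfloor(k-2)/9\rfloor$, which gives $K\ge ck(d-k+1)$. In case (b), $K=d-k-8$. For large $C$, Proposition~\ref{prop:concentrate} applies. Put $\delta=R^{-K/8}$.

Negate the rows indexed by $x_1^1,x_1^2,x_1^3,w_1$ in every copy and in every factor. This map preserves $T$ and the data, so it preserves the posterior. It reverses the sign of $\zeta(W)$, and in case (b) also those of $\zeta(UU^\top)$ and $\zeta(VV^\top)$.

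In case (b), the signs of $\zeta(UU^\top)$ and $\zeta(VV^\top)$ are therefore centered, and they agree with probability at least $1-\delta$. So $\rho(U,V)\ge1-2\delta$, and $\tau\ge1/(4\delta)$.

In both cases, let $f$ be $2\zeta(W/R)$ clipped to $[-1,1]$. Then $\E f=0$ and $\Var f\ge1-\delta$. The gradient of $f$ vanishes outside an event of probability at most $\delta$, and its norm is at most $2\|X\|/R$. Thus
\[
\E\|\nabla f\|^2\le4R^{-2}\,(\E\|X\|^4)^{1/2}\sqrt\delta .
\]
Let $L$ be the data term in~\eqref{eq:posterior}. Tameness gives $L\le(49d^2R^2+d^2\|X\|^4)/\sigma^2$, so the prior mean of $L$ is at most $50R^2/d^{18}$. Jensen's inequality for the normalizing constant gives
\[
\E_\pi e^{\|X\|^2/4}\le2^{dk/2}e^{50R^2/d^{18}}\le e^{R^2/d}.
\]
It follows that $(\E\|X\|^4)^{1/2}\le4R^2/d+6\le R^2/4$. Hence $\CP\ge(1-\delta)/\sqrt\delta\ge d^K$. \qed

\section{Discussion}\label{sec:discussion}

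The width at which the Wishart prior becomes log-concave suffices for the standard chains on the factors to mix, and no efficient sampler can do with substantially less. In particular, enough width to make optimization convex is not enough to make posterior sampling tractable.

Several questions remain. In the rectangular model, we do not know the relaxation time when $p+q-k$ is a nonnegative constant, and our NP-hardness result needs this difference to be a power of $d$. The symmetric lower bound uses general linear measurements, and it leaves open symmetric matrix completion at $k=d$. All of our lower bounds concern worst-case data, so smaller widths may suffice for data drawn from the model. Finally, our analysis keeps the hyperparameters of the prior fixed.

\appendix
\section{Proofs of auxiliary results}

\subsection{Proof of Lemma~\ref{lem:channel}}

Let $h$ be bounded, and put $g(z)=\E[h(Y)\mid Z=z]$. Then $g$ is bounded and $C^1$. Its derivative in a direction $v$ is the conditional covariance of $h(Y)$ with the score in that direction. By the Cauchy--Schwarz inequality,
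\[
\langle\nabla g,v\rangle^2\le J\,\langle v,Hv\rangle\Var(h(Y)\mid Z=z).
\]
So $\langle\nabla g,H^{-1}\nabla g\rangle\le J\Var(h(Y)\mid Z=z)$. The hypothesis and the law of total variance give $\Var g\le C_0J(\Var h-\Var g)$. Bounded functions are dense in $L^2$, so $\rho^2\le C_0J/(1+C_0J)$. Maximal correlation is symmetric, and hence $\Var\E[f(Z)\mid Y]\le\rho^2\Var f(Z)$. This is the second form of the claim. \qed

\subsection{Proof of Lemma~\ref{lem:orbit}}

By truncation and smoothing, it suffices to treat smooth compactly supported $f$. Let $\bar f(X)$ be the average of $f(XO)$ over Haar-distributed $O\in SO(k)$, and put $g=f-\bar f$. Since $k>d$, the group $SO(k)$ acts transitively on the factorizations of a given $G$. So $\bar f=\E[f\mid G]$, and $\bar f$ is a $C^1$ function of $G\succ0$. By Jensen's inequality, $\E\|\nabla\bar f\|^2\le\E\|\nabla f\|^2$, and hence $\E\|\nabla g\|^2\le4\,\E\|\nabla f\|^2$.

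Let $D_{ij}$ denote differentiation on $SO(k)$ along $e_ie_j^\top-e_je_i^\top$. The operator $-\sum_{i<j}D_{ij}^2$ has spectral gap $k-1$. For the function $O\mapsto g(XO)$,
\[
\sum_{i<j}(D_{ij}g)^2\le2\|(XO)^\top\nabla g(XO)\|^2\le2\|G\|_{\op}\|\nabla g(XO)\|^2 .
\]
Therefore
\begin{equation}\label{eq:fiber}
\E[g^2\mid G]\le\frac{4\|G\|_{\op}}k\,\E[\|\nabla g\|^2\mid G].
\end{equation}

To remove the unbounded weight, put $h=(\E[g^2\mid G]+\epsilon)^{1/2}$ for $\epsilon>0$. Write the conditional expectation as a Haar average and apply the Cauchy--Schwarz inequality. This gives $\|\nabla h\|^2\le\E[\|\nabla g\|^2\mid G]$, so $\Var h\le C_0\,\E\|\nabla g\|^2$.

The event $\mathcal K=\{\|G\|_{\op}\le2M_2\}$ has probability at least $3/4$. Hence $\frac34(\E h)^2\le2\,\E[h^2\mathbf 1_{\mathcal K}]+2\Var h$, and so $\E h^2\le4\Var h+3\,\E[h^2\mathbf 1_{\mathcal K}]$. Using~\eqref{eq:fiber} and letting $\epsilon\to0$, we obtain
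\[
\E g^2\le(4C_0+24M_2/k)\,\E\|\nabla g\|^2 .
\]
The lemma follows from $\Var f=\Var\bar f+\E g^2$. \qed

\subsection{Proof of Lemma~\ref{lem:moments}}

Borell~\cite{Borell} proved that, for an integrable log-concave function $w$ on $(0,\infty)$, the function $b\mapsto\Gamma(b+1)^{-1}\int_0^\infty t^bw(t)\,dt$ is log-concave on $[0,\infty)$. If a random variable $\xi$ has density proportional to $t^bw(t)$, it follows that, for integers $j\ge1$,
\begin{equation}\label{eq:borell}
\E\xi^j\le(\E\xi)^j\prod_{i=1}^j\frac{b+i}{b+1}.
\end{equation}

For a unit vector $v$, the ratio $\det G/(v^\top Gv)$ is the determinant of a Schur complement, so it is log-concave in $G$. By Pr\'ekopa's theorem, $\xi=v^\top Gv$ has a density of the above form with $b=m/2$. Take a $1/4$-net of the sphere with at most $9^d$ points, so that $\|G\|_{\op}\le2\max_vv^\top Gv$ over the net. Applying~\eqref{eq:borell} with $j=2d$ gives
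\[
M_2\le(\E\|G\|_{\op}^{2d})^{1/(2d)}\le6\Big(1+\frac{4d}{k-d+1}\Big)\|\E G\|_{\op}\le24\kappa ks^2 .
\]
Applying~\eqref{eq:borell} to $\xi=\tr G$, with $b=0$ and $j=2$, gives the second claim.

For the third claim, fix $G_0\succeq0$ and $t\in(0,1)$. The map $G\mapsto G'=(1-t)G+tG_0$ sends the cone into itself, with Jacobian $(1-t)^{d(d+1)/2}$. Also $\det G'\ge(1-t)^d\det G$ and $\Phi(G')\le(1-t)\Phi(G)+t\Phi(G_0)$. The image has $\nu$-measure at most one, so
\[
1\ge(1-t)^{dk/2}\,\E e^{t(\Phi(G)-\Phi(G_0))}\ge(1-t)^{dk/2}e^{t(\E\Phi-\Phi(G_0))}.
\]
Take logarithms, divide by $t$, and let $t\to0$. \qed

\subsection{Proof of Lemma~\ref{lem:barrier}}

For points $u,v$ of a convex body, let $u',v'$ be the endpoints of the chord through them, in the order $u',u,v,v'$. The cross-ratio distance is
\[
d_\times(u,v)=\frac{\|u-v\|\,\|u'-v'\|}{\|u'-u\|\,\|v-v'\|}\ \ge\ \frac{\|u-v\|}{\min(\|u'-u\|,\|v'-u\|)} .
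\]
Lov\'asz and Vempala~\cite{LV} proved that every log-concave probability measure $\mu$ on the body satisfies $\mu(S_3)\ge d_\times(S_1,S_2)\mu(S_1)\mu(S_2)$ for every measurable partition $S_1,S_2,S_3$.

Apply this to the body $\{G\succeq0,\ \tr G\le b\}$. For distinct interior points $G,G'$, put $\theta=\|G^{-1/2}G'G^{-1/2}-I\|_{\op}$. One of the matrices $G\pm(G'-G)/\theta$ is singular, so $d_\times(G,G')\ge\theta$.

Give the cone the Riemannian metric $\tr(G^{-1}DG^{-1}D)$. Its distance is $\|\log(G^{-1/2}G'G^{-1/2})\|$. If this distance is at least $\epsilon$, then $\theta\ge1-e^{-\epsilon/\sqrt d}$. Letting $b\to\infty$ and then $\epsilon\to0$ shows that the Cheeger constant in this metric is at least $1/(2\sqrt d)$. By Cheeger's inequality, the Poincar\'e constant is at most $16d$. The squared Riemannian gradient of $F$ is $\tr(G\,\nabla F\,G\,\nabla F)$. \qed

\subsection{Proof of Lemma~\ref{lem:gadget}}

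Given a satisfying $z$, take $x_j^a=z_je_a$, $w_j=z_j(1,1,1)$, and $h=(z_i,z_j,z_l)$ for the clause $(i,j,l)$. The Gram matrix of these vectors and the anchors is a rank-three completion.

Conversely, consider vectors in $\Rr^3$ that meet the specifications exactly. The anchors $e_1,e_2,e_3$ form an orthonormal basis. The specifications of variable $j$ force $x_j^a=z_j^ae_a$ with $z_j^a=\pm1$, and then $w_j=(z_j^1,z_j^2,z_j^3)$. Since $\langle w_j,v\rangle=0$, the three signs are equal to a common value $z_j$. A clause forces $h=(z_i,z_j,z_l)$, and so $z_i+z_j+z_l=\langle h,u\rangle=-1$.

Each of these deductions uses one of two fixed principal submatrices: the anchors with one variable, or the anchors with one clause and its three variables. Suppose that no universal $\gamma$ works. Then there are submatrices of one of these two types, with $\gamma\to0$, in which either some $\zeta_j$ is more than $1/4$ from $\{\pm1\}$, or the nearest signs violate the clause. These submatrices are positive semidefinite with bounded diagonals, and their fourth eigenvalues tend to zero by interlacing. A subsequence therefore converges to the Gram matrix of an exact realization in $\Rr^3$. This contradicts the previous paragraph. \qed

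\end{document}
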